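\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Samp}{\mathsf{S}}
\newcommand{\Intp}{\mathsf{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Sharp stability estimates for total-degree spectra]{Sharp $L^2$-stability estimates for weighted sampling of total-degree spectra in the high-dimensional limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study functions on $\RR^d$ whose spectrum consists of unit bands indexed by the multi-indices of total degree at most $M$. For fixed $\kappa>1$, as $d$ and $M/d$ tend to infinity, the least density of a weighted sampling set with stability ratio at most $\kappa$, measured in units of the Landau rate, converges to $\beta(\kappa)=\big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\big)^2$. This is the density that the sparsification theorem of Batson, Spielman and Srivastava guarantees for every spectrum. It follows that simplices of high dimension are asymptotically the hardest spectra to sample, that $\beta(\kappa)$ is the exact worst case over all spectra in each fixed dimension, and that the constant in the sparsification theorem is optimal for complex frames. For integer band spacing, the corresponding limit for interpolation is $1/\beta(\kappa)$. The proof extrapolates an iterative reconstruction from one spectrum to a spectrum of a different size.
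\end{abstract}

\maketitle

\section{Introduction}

A measurement scheme is judged by how many values it records and by how much it amplifies the errors in them. These two costs compete, since redundant measurements can be used to suppress noise. For signals with many variables, where each sample is expensive, one would like to know exactly how much redundancy a given level of stability requires.

For functions $f$ with spectrum in a set $\Omega\subset\RR^d$, stability is expressed by the inequalities
\begin{equation}\label{eq:samp}
A\|f\|_{L^2(\RR^d)}^2\le\sum_{x\in X}w_x|f(x)|^2\le B\|f\|_{L^2(\RR^d)}^2,
\end{equation}
where $X$ is the sampling set and the $w_x$ are positive weights. Landau \cite{Landau} showed that the density of $X$ cannot be less than $|\Omega|$. His condition does not involve the ratio $B/A$, and for some spectra nothing more is needed. Frederick \cite{Frederick}, motivated by multiscale computation \cite{EF}, studied periodic nonuniform sampling at the Landau rate for unit bands arranged in a cubical array. There the reconstruction splits into one-dimensional Vandermonde systems, and $A=B$ is possible when the band spacing is an integer. Other arrangements lead to multivariate Vandermonde matrices, for which, as she points out, even invertibility is hard to characterize.

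In the direction of existence, Batson, Spielman and Srivastava \cite{BSS} proved that for $r>1$ any tight frame in dimension $n$ contains at most $\lceil rn\rceil$ vectors which, after reweighting, form a frame with $B/A\le\beta(r)$, where
\begin{equation}\label{eq:beta}
\beta(t)=\left(\frac{\sqrt t+1}{\sqrt t-1}\right)^2,\qquad t>1.
\end{equation}
The function $\beta$ is decreasing and is its own inverse. Sparsification methods have been used to construct sampling sets for general spectra \cite{NOU,BvV}. In particular, for every spectrum, the ratio $\kappa$ can be reached with density $\beta(\kappa)|\Omega|$ \cite{Huang}.

Necessary conditions are much weaker. Some spectra admit no Riesz basis of exponentials \cite{KNO}, among them balls and triangles \cite{OC,Wan} and all simplices of dimension at least two \cite{CZ}. Huang \cite{Huang} made this quantitative for balls, where the density must exceed the Landau rate by a factor of at least $1+\exp(-75d^2\sqrt\kappa)$. The same paper shows that the worst-case factor over all spectra lies between
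\begin{equation}\label{eq:gap}
\max\left\{1,\frac{4\kappa}{(\kappa-1)^2}\right\}\qquad\text{and}\qquad\beta(\kappa).
\end{equation}
These bounds differ by a factor of four as $\kappa\to1$, and the lower one is just Landau's condition when $\kappa\ge3+2\sqrt2$. For finite-dimensional spaces, Bartel \cite{Bartel} found the worst-case number of samples up to an absolute constant. Srivastava and Trevisan \cite{ST} showed that the constant of \cite{BSS} cannot be improved by a certain class of online algorithms.

Here we show that the upper bound in \eqref{eq:gap} is the truth. It is approached by the spectra of \cite{Frederick} once the cubical array is replaced by the total-degree array and the dimension is large. The main result and the lemmas it needs are in \S\ref{sec:main}. In \S\ref{sec:extra} we construct the extrapolated reconstruction on which the argument rests, and the proof is completed in \S\ref{sec:proof}.

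\subsection*{Notation}
We write $\hat f(\xi)=\int f(x)e^{-2\pi i\ip{x}{\xi}}dx$. A \emph{spectrum} is a bounded measurable set $\Omega$ of positive measure, and $\mathcal B(\Omega)$ consists of the $L^2$ functions whose Fourier transform vanishes outside $\Omega$. The symbol $|\cdot|$ denotes Lebesgue measure, or cardinality for a finite set. Sampling and interpolation sets $X$ are locally finite, and $D^-(X)$ and $D^+(X)$ are their lower and upper Beurling densities. The open unit cube centered at the origin is $Q$, and a \emph{lattice cube} is an integer translate of $Q$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Finally, $[d]=\{1,\dots,d\}$ and $(\ell)_j=\ell(\ell-1)\cdots(\ell-j+1)$.

\section{Main result}\label{sec:main}

We call $X$ a \emph{sampling set with ratio $\kappa$} for $\Omega$ if \eqref{eq:samp} holds on $\mathcal B(\Omega)$ for some weights $w_x>0$ and some constants $0<A\le B\le\kappa A$. It is an \emph{interpolation set with ratio $\kappa$} if instead
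\begin{equation}\label{eq:interp}
A\sum_{x\in X}|a_x|^2\le\int_\Omega\Big|\sum_{x\in X}a_x\sqrt{w_x}\,e^{-2\pi i\ip{x}{\xi}}\Big|^2d\xi\le B\sum_{x\in X}|a_x|^2
\end{equation}
for all finitely supported sequences $(a_x)$. Define
\[
\Samp(\Omega,\kappa)=\inf_X\frac{D^-(X)}{|\Omega|},\qquad
\Intp(\Omega,\kappa)=\sup_X\frac{D^+(X)}{|\Omega|},
\]
where $X$ ranges over the sampling sets and the interpolation sets with ratio $\kappa$, respectively. Both quantities are unchanged by translations and dilations of $\Omega$. The known existence result \cite[Theorem 1.5]{Huang}, which is derived from \cite{BSS}, states that
\begin{equation}\label{eq:known}
\Samp(\Omega,\kappa)\le\beta(\kappa)\qquad\text{for every spectrum $\Omega$ and every $\kappa>1$.}
\end{equation}

For an integer $M\ge0$ and a real number $N\ge1$, let
\[
K_M=\{y\in\ZZ^d\mid y_i\ge0,\ y_1+\dots+y_d\le M\},\qquad
\Omega_{M,N}=\bigcup_{y\in K_M}(Ny+Q).
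\]
The Landau rate of this spectrum is $|\Omega_{M,N}|=|K_M|=\binom{M+d}{d}$.

\begin{theorem}\label{thm:main}
For every $\kappa>1$ and $\eta>0$ there is a number $d_0$ such that, for all $d\ge d_0$, $M\ge d_0d$ and $N\ge1$,
\begin{equation}\label{eq:mainS}
\beta(\kappa)-\eta\le\Samp(\Omega_{M,N},\kappa)\le\beta(\kappa)
\end{equation}
and
\begin{equation}\label{eq:mainI}
\Intp(\Omega_{M,N},\kappa)\le\frac1{\beta(\kappa)}+\eta.
\end{equation}
If $N$ is an integer, then also $\Intp(\Omega_{M,N},\kappa)\ge1/\beta(\kappa)$.
\end{theorem}

\begin{corollary}\label{cor:main}
Let $\kappa>1$.
\begin{enumerate}
\item[(a)] If $\Sigma_d=\{\xi\in\RR^d\mid\xi_i\ge0,\ \sum\xi_i\le1\}$, then $\Samp(\Sigma_d,\kappa)\to\beta(\kappa)$ as $d\to\infty$.
\item[(b)] In each fixed dimension, including dimension one,
\[
\sup_\Omega\Samp(\Omega,\kappa)=\beta(\kappa),\qquad\inf_\Omega\Intp(\Omega,\kappa)=\frac1{\beta(\kappa)},
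\]
where $\Omega$ ranges over the finite unions of lattice cubes.
\item[(c)] If $r>1$ and $\kappa<\beta(r)$, then for arbitrarily large $n$ there is a finite tight frame of $\CC^n$ in which no subset of at most $\lceil rn\rceil$ vectors can be reweighted to form a frame with $B/A\le\kappa$.
\end{enumerate}
\end{corollary}

The new assertions in Theorem \ref{thm:main} are the lower bound in \eqref{eq:mainS} and the upper bound \eqref{eq:mainI}. They apply to all sets $X$, periodic or not, and to all weights, including equal weights. For example, the ratio $B/A=9$ asymptotically requires four times the Landau rate. At $1+\varepsilon$ times the Landau rate, the limiting ratio is $\beta(1+\varepsilon)$, which behaves like $16\varepsilon^{-2}$ for small $\varepsilon$. The matching constructions use unequal weights, and we do not claim that equal weights attain the same values. We also do not estimate $d_0$.

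\subsection{Reduction to matrices}

Let $Y=K_M-K_M$. Given $n\times m$ complex matrices $V_y$, $y\in Y$, and a set $T\subset Y$, we write $V_T$ for the $n\times m|T|$ matrix with blocks $V_y$, $y\in T$. The family $(V_y)$ is a \emph{tall system with ratio $\kappa$} if
\[
\kappa^{-1}I\le V_T^*V_T\le I\qquad\text{for all }T=K_M-u,\quad u\in K_M.
\]
It is a \emph{wide system with ratio $\kappa$} if the same inequalities hold for $V_TV_T^*$.

The basic example has $m=1$ and $V_y=(\sqrt{w_j}\,e^{2\pi i\ip{y}{x_j}})_{j=1}^n$. Then $V_{K_M}$ is a row-scaled multivariate Vandermonde matrix with nodes on the torus. Translating $K_M$ multiplies this matrix on the left by a diagonal unitary matrix, so the conditions for all $u$ are equivalent. Allowing $m>1$ lets us treat nonperiodic sets, by a version of Landau's concentration argument.

\begin{lemma}\label{lem:reduce}
Let $\tau:\ZZ^d\to\RR^\nu$ be additive. Suppose that the cubes $\tau(y)+Q$, $y\in K_M$, are disjoint, and let $\Omega$ be their union. Let $\kappa'>\kappa$.
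\begin{enumerate}
\item[(a)] If $X$ is a sampling set for $\Omega$ with ratio $\kappa$ and $r>D^-(X)$, there is a tall system with ratio $\kappa'$ and $n\le rm$.
\item[(b)] If $X$ is an interpolation set for $\Omega$ with ratio $\kappa$ and $0<r<D^+(X)$, there is a wide system with ratio $\kappa'$ and $n\ge rm$.
\end{enumerate}
\end{lemma}

\begin{proof}
Rescale the weights so that $B=1$. Let $\varphi(x)=\prod_{i=1}^\nu\frac{\sin\pi x_i}{\pi x_i}$, whose integer translates are an orthonormal basis of $\mathcal B(Q)$. Define $\tilde V_y:\ell^2(\ZZ^\nu)\to\ell^2(X)$ by the entries
\[
\tilde V_y(x,j)=\sqrt{w_x}\,e^{2\pi i\ip{\tau(y)}{x}}\varphi(x-j).
\]
Then $\tilde V_{K_M}$ represents the map $f\mapsto(\sqrt{w_x}f(x))_{x\in X}$ in an orthonormal basis of $\mathcal B(\Omega)$. For a translate $T$ of $K_M$, the operator $\tilde V_T$ differs from it by a diagonal unitary factor on the left. Hence $\tilde V_T^*\tilde V_T$ in case (a), and $\tilde V_T\tilde V_T^*$ in case (b), lies between $\kappa^{-1}I$ and $I$.

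In both cases $\sum_xw_x|\varphi(x-z)|^2\le1$ for every $z\in\RR^\nu$, so the total weight in a unit cube is bounded uniformly. Let $Z$ be an integer translate of $[0,L)^\nu$, with $L$ an integer. Let $\mathcal R$ be the sum of $w_x|\varphi(x-j)|^2$ over the pairs $(x,j)\in X\times\ZZ^\nu$ with exactly one member in $Z$. Grouping the points $x$ by their integer parts gives
\[
\mathcal R\le C\sum_{v\in\ZZ^\nu}\frac{|Z\triangle(Z+v)|}{\prod_{i}(1+v_i^2)}=o(L^\nu)\qquad(L\to\infty)
\]
by dominated convergence, uniformly in the position of $Z$. Fix $\varepsilon>0$ so small that $\kappa^{-1/2}-\varepsilon|K_M|^{1/2}\ge(\kappa')^{-1/2}$.

(a) Let $W_y$ be the submatrix of $\tilde V_y$ with rows $x\notin Z$ and columns $j\in Z$. The operator $\sum_{y\in Y}W_y^*W_y$ has trace at most $|Y|\mathcal R$. Its eigenvectors with eigenvalue at most $\varepsilon^2$ therefore span a subspace $E$ of dimension $m=L^\nu-o(L^\nu)$. Let $V_y$ be the restriction of $\tilde V_y$ to $E$, with the rows $x\notin Z$ deleted. The deleted part of $\tilde V_T$ has norm at most $\varepsilon|K_M|^{1/2}$, so $(V_y)$ is a tall system with ratio $\kappa'$ and $n=|X\cap Z|$. By the definition of $D^-(X)$, we can choose a large cube $Z$ for which $n\le rm$.

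(b) Let $W_y$ be the submatrix with rows $x\in Z$ and columns $j\notin Z$. In the same way, $\sum_{y\in Y}W_yW_y^*\le\varepsilon^2$ on a subspace $E\subset\ell^2(X\cap Z)$ of dimension $n\ge|X\cap Z|-o(L^\nu)$. Let $V_y^*$ be the restriction of $\tilde V_y^*$ to $E$, with the coordinates $j\notin Z$ deleted. This is a wide system with ratio $\kappa'$ and $m=L^\nu$, and $n\ge rm$ for a suitable large cube $Z$.
\end{proof}

\subsection{Estimates for symmetric functions}\label{sec:sym}

Translations of $K_M$ will be indexed by \emph{words} $\omega=(\omega_1,\dots,\omega_\ell)\in[d]^\ell$, where $d\ge2$. The symbol $\EE$ denotes the uniform average over words of the relevant length. A matrix-valued function $F$ on $[d]^\ell$ is \emph{symmetric} if it is invariant under permutations of the $\ell$ positions. It has \emph{order at most $D$} if it is a sum of functions that each depend on at most $D$ positions. The order of a product is at most the sum of the orders, and fixing some of the letters does not increase the order.

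We use the Hoeffding decomposition \cite{Hoeffding,ES}, which is valid over any finite alphabet. A symmetric $F$ can be written uniquely as
\begin{equation}\label{eq:hoeff}
F(\omega)=\sum_{S\subset[\ell]}F_{|S|}(\omega_S),
\end{equation}
where $\omega_S$ is the subword in the positions $S$, and each \emph{kernel} $F_j$ is symmetric and has mean zero in each of its $j$ variables. The terms are orthogonal, so
\begin{equation}\label{eq:parseval}
\EE\|F\|_F^2=\sum_j\binom{\ell}{j}\EE\|F_j\|_F^2.
\end{equation}
If $F$ has order at most $D$, then $F_j=0$ for $j>D$.

For such an $F$, and for lengths $D\le\ell_-\le\ell\le\ell_+$, we define two extrapolations:
\begin{itemize}
\item $F^+$ is the symmetric function on $[d]^{\ell_+}$ with kernels $F_j$, $j\le D$;
\item $F^-$ is the symmetric function on $[d]^{\ell_-}$ with kernels $\frac{(\ell)_j}{(\ell_-)_j}F_j$, $j\le D$.
\end{itemize}
Both operations are linear, act on each matrix entry separately, and fix constant functions. For $J\subset[d]$ and a word $\omega$ of any length, set
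\[
\pi_J(\omega)=\prod_{i\in J}|\{j\mid\omega_j=i\}|.
\]
This is a symmetric function of order at most $|J|$. If $\omega$ has distinct letters, then $\pi_J(\omega)$ equals $1$ when every letter of $J$ occurs in $\omega$, and $0$ otherwise.

The next lemma rests on a familiar comparison of the binomial coefficients in \eqref{eq:parseval}; compare \cite{DKS}.

\begin{lemma}\label{lem:sym}
Let $F$ be symmetric and of order at most $D$ on $[d]^\ell$.
\begin{enumerate}
\item[(a)] If $|J|\le p$ and $D+p\le\ell$, then
\[
\EE\big[\pi_J\|F^+\|_F^2\big]\le\frac{(\ell_+)_{D+p}}{(\ell)_{D+p}}\,\EE\big[\pi_J\|F\|_F^2\big].
\]
\item[(b)] We have $\EE\|F^-\|_F^2\le\frac{(\ell)_D}{(\ell_-)_D}\EE\|F\|_F^2$. If $F$ vanishes on all words that avoid a letter $i$, then so does $F^-$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $J=\{i_1,\dots,i_s\}$, and put $H=F^+(i_1,\dots,i_s,\cdot)$ and $\bar H=F(i_1,\dots,i_s,\cdot)$. The number $\pi_J(\omega)$ counts the $s$-tuples of distinct positions at which $\omega$ has the letters $i_1,\dots,i_s$. By symmetry,
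\begin{equation}\label{eq:palm}
\EE\big[\pi_J\|F^+\|_F^2\big]=\frac{(\ell_+)_s}{d^s}\EE\|H\|_F^2,\qquad
\EE\big[\pi_J\|F\|_F^2\big]=\frac{(\ell)_s}{d^s}\EE\|\bar H\|_F^2.
\end{equation}
Averaging a symmetric function over some positions removes the terms of \eqref{eq:hoeff} that involve them and leaves the other terms unchanged. Thus averaging $F^+$ over its last $\ell_+-\ell$ positions gives $F$, and the same average of $H$ gives $\bar H$. The function $H$ is symmetric of order at most $D\le\ell-s$, so $H$ and $\bar H$ have the same kernels. By \eqref{eq:parseval},
\[
\EE\|H\|_F^2\le\max_{j\le D}\frac{\binom{\ell_+-s}{j}}{\binom{\ell-s}{j}}\,\EE\|\bar H\|_F^2=\frac{(\ell_+-s)_D}{(\ell-s)_D}\,\EE\|\bar H\|_F^2.
\]
Together with \eqref{eq:palm}, this gives the factor $(\ell_+)_{D+s}/(\ell)_{D+s}$, which is nondecreasing in $s$.

(b) The inequality follows from
\[
\EE\|F^-\|_F^2=\sum_{j\le D}\binom{\ell_-}{j}\frac{(\ell)_j^2}{(\ell_-)_j^2}\EE\|F_j\|_F^2=\sum_{j\le D}\frac{(\ell)_j}{(\ell_-)_j}\binom{\ell}{j}\EE\|F_j\|_F^2.
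\]
For a symmetric function $H$ of $\ell_-$ letters, let $\mathcal UH(\omega)$ be the mean of $H(\omega_S)$ over the sets $S\subset[\ell]$ of size $\ell_-$. A fixed set of $j$ positions lies in a fraction $(\ell_-)_j/(\ell)_j$ of these sets, so $\mathcal U$ multiplies the $j$th kernel by this nonzero number. Consequently $\mathcal UF^-=F$, and $\mathcal U$ is injective over any finite alphabet. Restricting the identity $\mathcal UF^-=F$ to the alphabet $[d]\setminus\{i\}$ proves the last assertion.
\end{proof}

\subsection{Counting frequencies}\label{sec:count}

The geometric fact behind the proof is that moving any facet of a simplex outward produces a larger copy of the same simplex. Let $h,p,\ell$ be positive integers with $p\le\ell$ and $\ell h\le M$. For $y\in\ZZ^d$ let $J(y)=\{i\mid y_i<0\}$, and define
\[
U=\{y\in\ZZ^d\mid y_i\ge-h\text{ for all }i,\ \ y_1+\dots+y_d\le M-\ell h,\ \ |J(y)|\le p\}.
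\]
For a word $\omega$ of any length, let
\[
T_\omega=\{y\in U\mid\text{every letter of $J(y)$ occurs in $\omega$}\}.
\]
If $\omega$ has length exactly $\ell$, then
\begin{equation}\label{eq:inside}
T_\omega\subset K_M-u_\omega,\qquad u_\omega=h(e_{\omega_1}+\dots+e_{\omega_\ell})\in K_M,
\end{equation}
where the $e_i$ are the standard basis vectors. These sets cover $U$ because $p\le\ell$, so $U\subset Y$.

\begin{lemma}\label{lem:count}
Let $\rho>1$, $\varepsilon>0$, and let $k$ be a positive integer. There are positive integers $p$, $\ell_-\le\ell\le\ell_+$ and $d_1$, with $\ell_-\ge(k+1)p$ and
\begin{equation}\label{eq:gamma}
\frac{(\ell_+)_{(k+1)p}}{(\ell)_{(k+1)p}}\le2\rho^{k+1},\qquad\frac{(\ell)_{kp}}{(\ell_-)_{kp}}\le2\rho^k,
\end{equation}
such that whenever $d\ge d_1$ and $M\ge d_1d$, some positive integer $h\le M/\ell$ satisfies
\begin{align}
|T_\omega|&\ge(\rho-\varepsilon)|K_M|&&\text{if $\omega$ consists of $\ell_+$ distinct letters,}\label{eq:Tplus}\\
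|T_\omega|&\ge(1-\varepsilon)|K_M|&&\text{if $\omega$ consists of $\ell$ distinct letters,}\label{eq:Tzero}\\
|T_\omega|&\le(\rho^{-1}+\varepsilon)|K_M|&&\text{if $\omega$ has length $\ell_-$.}\label{eq:Tminus}
\end{align}
\end{lemma}

\begin{proof}
Put $b=\log\rho$. For a large number $a>b$ and a small number $\delta>0$, set
\[
p=\lceil a+a^{2/3}\rceil,\qquad\ell=\lfloor a/\delta\rfloor,\qquad\ell_\pm=\lfloor(a\pm b)/\delta\rfloor,\qquad h=\lfloor\delta M/d\rfloor.
\]
First fix $a$ and $\delta$, and let $d\to\infty$ and $M/d\to\infty$. Then eventually $1\le h\le M/\ell$, and for each fixed integer $j$,
\[
\frac{|K_{M+jh}|}{|K_M|}=\prod_{i=1}^d\Big(1+\frac{jh}{M+i}\Big)\longrightarrow e^{j\delta}.
\]
If $|J|=j\le p$, the points $y\in U$ with $J(y)\subset J$ form a translate of $K_{M+(j-\ell)h}$. By inclusion and exclusion, the number of $y\in U$ with $J(y)=J$, divided by $|K_M|$, tends to $e^{-\ell\delta}(e^\delta-1)^j$. Hence, for a word of $t$ distinct letters,
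\begin{equation}\label{eq:limit}
\frac{|T_\omega|}{|K_M|}\longrightarrow e^{-\ell\delta}\sum_{j=0}^p\binom{t}{j}(e^\delta-1)^j.
\end{equation}

Next let $\delta\to0$. For $t=\ell_+,\ell,\ell_-$, the right side of \eqref{eq:limit} tends to $e^{-a}\sum_{j\le p}c^j/j!$ with $c=a+b$, $a$, $a-b$, respectively. The two quotients in \eqref{eq:gamma} tend to $(1+b/a)^{(k+1)p}$ and $(1-b/a)^{-kp}$, and $\ell_-\to\infty$.

Finally let $a\to\infty$. A Poisson variable of mean $c$ is at most $p$ with probability tending to one, by Chebyshev's inequality. The three sums therefore tend to $\rho$, $1$ and $\rho^{-1}$. Since $p/a\to1$, the two powers tend to $\rho^{k+1}$ and $\rho^k$.

It thus suffices to choose $a$ large, then $\delta$ small, and then $d_1$ large. Words with repeated letters also satisfy \eqref{eq:Tminus}, since replacing a repeated letter by a new one can only enlarge $T_\omega$.
\end{proof}

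\subsection{Periodic interpolation sets}

The last lemma is the counterpart of \eqref{eq:known} for interpolation. It combines the upper barrier of \cite{BSS} with the lower barrier of \cite{SS}, as was done by Youssef \cite{Youssef}. We include the proof because we need the weighted constant.

\begin{lemma}\label{lem:exist}
If $\Omega\subset\RR^\nu$ is a finite union of lattice cubes and $\kappa>1$, then $\Intp(\Omega,\kappa)\ge1/\beta(\kappa)$.
\end{lemma}

\begin{proof}
Write $\Omega=K+Q$ with $K\subset\ZZ^\nu$. After a dilation and a translation, we may assume that $n=|K|$ is as large as we wish. Let $v(x)=(e^{-2\pi i\ip{y}{x}})_{y\in K}$. Take distinct points $x_1,\dots,x_s\in[0,1)^\nu$, and give the coset $x_j+\ZZ^\nu$ the weight $w_j$. The integral in \eqref{eq:interp} then equals
\[
\int_Q\Big\|\sum_{j=1}^sg_j(\xi)\sqrt{w_j}\,v(x_j)\Big\|^2d\xi,\qquad g_j(\xi)=\sum_{x\in x_j+\ZZ^\nu}a_xe^{-2\pi i\ip{x}{\xi}}.
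\]
By Parseval's identity, the union of these cosets is an interpolation set of density $s$ with ratio $\kappa$ whenever $\sum_jw_jv(x_j)v(x_j)^*$ has rank $s$ and its nonzero eigenvalues have ratio at most $\kappa$. It is enough to achieve this with $s=\lfloor\sigma^2n\rfloor$, for any fixed $0<\sigma<\beta(\kappa)^{-1/2}$ and all large $n$.

As $x$ ranges over a sufficiently fine uniform grid, the vectors $v(x)$ form a tight frame. Rescale them so that $\sum vv^*=I$. Put $\theta=\kappa^{-1}(1+\sigma)^2/(1-\sigma)^2$, which is less than $1$, and define
\[
z_j^+=(1+\sigma)(n+j/\sigma),\qquad z_j^-=\theta(1-\sigma)(n-j/\sigma),\qquad\Phi(G,z)=\tr(z-G)^{-1}.
\]
Then $z_s^-\ge\theta(1-\sigma)^2n$ and $z_s^+/z_s^-\le\kappa$. Starting from $G_0=0$, we add one term $tvv^*$ at a time. We maintain the properties that $G_j$ has rank $j$, that its nonzero eigenvalues lie in $(z_j^-,z_j^+)$, and that
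\[
\Phi(G_j,z_j^+)\le n/z_0^+,\qquad\Phi(G_j,z_j^-)\ge n/z_0^-.
\]

Given $G_j$ with $j<s$, set
\[
W_\pm=(z_{j+1}^\pm-G_j)^{-1},\qquad\Delta_\pm=\Phi(G_j,z_j^\pm)-\Phi(G_j,z_{j+1}^\pm),
\]
and $c_\pm(v)=v^*W_\pm^2v/\Delta_\pm+v^*W_\pm v$. Here $\Delta_+>0>\Delta_-$. Comparing the contributions of each eigenvalue gives
\[
\tr W_+^2\le\frac{\Delta_+}{z_{j+1}^+-z_j^+},\qquad\tr W_-^2\le\frac{z_j^-}{z_{j+1}^-}\cdot\frac{|\Delta_-|}{z_j^--z_{j+1}^-}.
\]
It follows that $\sum_vc_+(v)\le1$ and $\sum_vc_-(v)\ge1/\theta-1/z_{j+1}^-$, which exceeds $1$ for large $n$. So there are a frame vector $v$ and a number $t>0$ with $c_+(v)\le1/t\le c_-(v)$.

Let $G_{j+1}=G_j+tvv^*$. The Sherman--Morrison formula
\[
\Phi(G_{j+1},z_{j+1}^\pm)=\Phi(G_j,z_{j+1}^\pm)+\frac{v^*W_\pm^2v}{1/t-v^*W_\pm v}
\]
shows that both inequalities for $\Phi$ are preserved. The update multiplies $\det(z_{j+1}^\pm-G_j)$ by $1-tv^*W_\pm v$, which is positive for the upper sign and negative for the lower sign. By interlacing, no eigenvalue reaches $z_{j+1}^+$, and exactly one passes from zero to above $z_{j+1}^-$. This completes the induction.
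\end{proof}

\section{Extrapolated reconstruction}\label{sec:extra}

We can now prove the matrix form of the main result.

\begin{theorem}\label{thm:matrix}
For every $\kappa>1$ and $\eta>0$ there is a number $d_0$ with the following property. If $d\ge d_0$ and $M\ge d_0d$, then every tall system with ratio $\kappa$ satisfies
\[
n\ge(\beta(\kappa)-\eta)\,m|K_M|,
\]
and every wide system with ratio $\kappa$ satisfies
\[
n\le(\beta(\kappa)^{-1}+\eta)\,m|K_M|.
\]
\end{theorem}

For $m=1$ this concerns total-degree Vandermonde matrices with arbitrary nodes on the torus and arbitrary row scaling. If $d$ and $M/d$ tend to infinity and the ratio of rows to columns tends to $r\in(0,\infty)$, $r\ne1$, then the condition number is at least $(\sqrt r+1)/|\sqrt r-1|-o(1)$. This is the limiting condition number of a Gaussian matrix of the same shape.

Translating the spectrum is a known way to bound stability constants \cite{KNO}. Huang \cite{Huang} also uses polynomial approximations of the reconstruction operator and, for two intervals, transfers a sampling inequality to a larger spectrum. The new ingredient below is Step 3.

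Write $\beta=\beta(\kappa)$. Fix $\rho>1$, a positive integer $k$ and $\varepsilon>0$, and take the parameters of Lemma \ref{lem:count}. Given a tall or wide system, put $V=V_U$ and proceed as follows.

\begin{description}
\item[Step 1] With $\mathcal C_k$ the Chebyshev polynomial of degree $k$, let
\[
\chi(x)=\mathcal C_k\Big(\frac{\kappa+1-2\kappa x}{\kappa-1}\Big)\Big/\,\mathcal C_k\Big(\frac{\kappa+1}{\kappa-1}\Big).
\]
The denominator is $(\beta^{k/2}+\beta^{-k/2})/2$, so
\begin{equation}\label{eq:cheb}
\chi^2\le4\beta^{-k}\ \text{ on }[\kappa^{-1},1],\qquad\chi^2\le1\ \text{ on }[0,1].
\end{equation}
Since $\chi(0)=1$, we can write $\chi(x)=1-x\psi(x)$ with $\deg\psi=k-1$.

\item[Step 2] For $\omega\in[d]^\ell$, let $P_\omega$ be the diagonal operator on $\bigoplus_{y\in U}\CC^m$ that multiplies block $y$ by $\pi_{J(y)}(\omega)$. Define
\[
G_\omega=VP_\omega V^*,\qquad R(\omega)=P_\omega V^*\psi(G_\omega).
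\]
When $\omega$ has distinct letters, $P_\omega$ is the coordinate projection onto $T_\omega$. In that case $R(\omega)$ is the reconstruction on $T_\omega$ given by $k$ steps of the Chebyshev frame algorithm \cite{Grochenig}.

\item[Step 3] Each term of $R$ contains at most $k$ factors $P_\omega$, so $R$ is a symmetric function of order at most $D=kp$. Form its extrapolations $R^+$ and $R^-$ as in \S\ref{sec:sym}.
\end{description}

We will see that $R^+$ approximately reconstructs a frequency set about $\rho$ times larger than $K_M$ from the same samples. Similarly, $R^-$ approximately interpolates the same data with about $\rho$ times fewer frequencies.

\begin{proof}[Proof of Theorem \ref{thm:matrix}]
Assume that $d\ge\max\{d_1,2\ell_+^2\}$ and $M\ge d_1d$. Below, $C$ denotes constants that depend only on $\kappa,k,p,\ell$. From the definition of $R$,
\begin{equation}\label{eq:errors}
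I-R(\omega)V=\chi(P_\omega V^*V),\qquad I-VR(\omega)=\chi(G_\omega).
\end{equation}
By \eqref{eq:inside}, we have $\|V_{T_\omega}\|\le1$ for every $\omega\in[d]^\ell$, and hence $\|V_y\|\le1$ for every $y\in U$. The operator $P_\omega$ is supported on $T_\omega$ and has norm at most $\ell^p$. Therefore
\begin{equation}\label{eq:crude}
\|G_\omega\|\le\ell^p,\qquad\|R(\omega)\|\le C\qquad\text{for all }\omega\in[d]^\ell.
\end{equation}
We use this crude bound only for words with a repeated letter, which form a fraction at most $\ell^2/d$ of $[d]^\ell$.

\medskip\noindent\emph{Tall systems.}
For $y\in U$, let $F_y(\omega)$ be the block column of $I-R(\omega)V$ with index $y$. Suppose that $\omega$ has distinct letters. On the range of $P_\omega$, the operator $P_\omega V^*V$ acts as $V_{T_\omega}^*V_{T_\omega}$, whose spectrum lies in $[\kappa^{-1},1]$ by \eqref{eq:inside}. From \eqref{eq:cheb} and \eqref{eq:errors},
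\[
\sum_{y\in U}\pi_{J(y)}(\omega)\|F_y(\omega)\|_F^2=\|\chi(V_{T_\omega}^*V_{T_\omega})\|_F^2\le4\beta^{-k}m|K_M|.
\]
For the other words, the sum on the left is at most $Cm|K_M|$ by \eqref{eq:crude}. Applying Lemma \ref{lem:sym}(a) to each function $F_y$, with $J=J(y)$, and using \eqref{eq:gamma}, we obtain
\begin{equation}\label{eq:tall}
\EE\sum_{y\in U}\pi_{J(y)}\|F_y^+\|_F^2\le2\rho^{k+1}\Big(4\beta^{-k}+\frac Cd\Big)m|K_M|.
\end{equation}

The matrices $I$ and $V$ do not depend on the word, so $F_y^+$ is the block column of $I-R^+V$ with index $y$. At least half of the words $\omega\in[d]^{\ell_+}$ have distinct letters. For such a word, the sum in \eqref{eq:tall} is the squared Frobenius norm of the restriction of $I-R^+(\omega)V$ to vectors supported on $T_\omega$. This restriction fixes every vector in the kernel of $V_{T_\omega}$. By \eqref{eq:Tplus}, that kernel has dimension at least $(\rho-\varepsilon)m|K_M|-n$. Hence
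\begin{equation}\label{eq:tallfinal}
\frac{n}{m|K_M|}\ge\rho-\varepsilon-4\rho^{k+1}\Big(4\beta^{-k}+\frac Cd\Big).
\end{equation}

\medskip\noindent\emph{Wide systems.}
Here $n\le m|K_M|$. Suppose that $\omega\in[d]^\ell$ has distinct letters, and let $T=K_M-u_\omega$. Then $0\le G_\omega\le V_TV_T^*\le I$, and $V_TV_T^*-G_\omega$ has rank at most $\varepsilon m|K_M|$ by \eqref{eq:Tzero}. So at most $\varepsilon m|K_M|$ eigenvalues of $G_\omega$ are less than $\kappa^{-1}$. Combining \eqref{eq:cheb}, \eqref{eq:errors} and \eqref{eq:crude} gives
\[
\EE\|I-VR\|_F^2\le\Big(4\beta^{-k}+\varepsilon+\frac Cd\Big)m|K_M|.
\]
By Lemma \ref{lem:sym}(b) and \eqref{eq:gamma}, the quantity $\EE\|I-VR^-\|_F^2$ is at most $2\rho^k$ times this bound.

If $i\in J(y)$, the block row of $R(\omega)$ with index $y$ vanishes on all words that avoid $i$. By Lemma \ref{lem:sym}(b), the same is true of $R^-$. Thus, for every $\omega\in[d]^{\ell_-}$, the rows of $R^-(\omega)$ outside $T_\omega$ vanish, and its rank is at most $m|T_\omega|$. The matrix $I-VR^-(\omega)$ fixes the kernel of $R^-(\omega)$, so its squared Frobenius norm is at least $n-m|T_\omega|$. With \eqref{eq:Tminus}, this yields
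\begin{equation}\label{eq:widefinal}
\frac{n}{m|K_M|}\le\frac1\rho+\varepsilon+2\rho^k\Big(4\beta^{-k}+\varepsilon+\frac Cd\Big).
\end{equation}

\medskip\noindent\emph{Choice of parameters.}
Choose $\rho\in(1,\beta)$ with $\rho>\beta-\eta/4$ and $1/\rho<1/\beta+\eta/4$. Since $\rho<\beta$, we can choose $k$ with $16\rho(\rho/\beta)^k<\eta/4$. Then choose $\varepsilon$ with $(1+2\rho^k)\varepsilon<\eta/4$. This fixes $p,\ell,\ell_\pm,d_1$ and $C$ in terms of $\kappa$ and $\eta$. Finally, take $d_0\ge\max\{d_1,2\ell_+^2\}$ with $4\rho^{k+1}C/d_0<\eta/4$. The theorem follows from \eqref{eq:tallfinal} and \eqref{eq:widefinal}.
\end{proof}

\section{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:main}}\label{sec:proof}

It remains to combine the matrix estimate with the reduction of Lemma \ref{lem:reduce}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose $\kappa'>\kappa$ so that $\beta(\kappa')>\beta(\kappa)-\eta/2$ and $1/\beta(\kappa')<1/\beta(\kappa)+\eta/2$. Let $d_0$ be given by Theorem \ref{thm:matrix} for $\kappa'$ and $\eta/2$, and let $d\ge d_0$ and $M\ge d_0d$. Let $\Omega$ be any spectrum of the form in Lemma \ref{lem:reduce}, so that $|\Omega|=|K_M|$.

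If $X$ is a sampling set for $\Omega$ with ratio $\kappa$ and $r>D^-(X)$, then Lemma \ref{lem:reduce}(a) and Theorem \ref{thm:matrix} give
\[
r\ge n/m\ge(\beta(\kappa)-\eta)|\Omega|.
\]
Now let $r$ decrease to $D^-(X)$. Interpolation sets are treated in the same way with Lemma \ref{lem:reduce}(b). We conclude that
\begin{equation}\label{eq:general}
\Samp(\Omega,\kappa)\ge\beta(\kappa)-\eta,\qquad\Intp(\Omega,\kappa)\le\beta(\kappa)^{-1}+\eta.
\end{equation}
The choice $\tau(y)=Ny$ gives $\Omega=\Omega_{M,N}$. The two remaining inequalities in the theorem are \eqref{eq:known} and Lemma \ref{lem:exist}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
(a) The simplex $(M+d)\Sigma_d$ contains a translate of $\Omega_{M,1}$, and \eqref{eq:samp} passes to smaller spectra with the same constants. For $d\ge d_0$ and $M\ge d_0d$ we therefore have
\[
\Samp(\Sigma_d,\kappa)\ge(\beta(\kappa)-\eta)\binom{M+d}{d}\frac{d!}{(M+d)^d}.
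\]
Letting $M\to\infty$ gives $\Samp(\Sigma_d,\kappa)\ge\beta(\kappa)-\eta$. The upper bound is \eqref{eq:known}.

(b) In $\RR^\nu$, the additive map $\tau(y)=\big(\sum_{i=1}^dy_i(M+1)^{i-1}\big)e_1$ is injective on $K_M$ and takes values in $\ZZ^\nu$. So \eqref{eq:general} holds for a finite union of lattice cubes in $\RR^\nu$, and $\eta>0$ is arbitrary. The opposite inequalities are again \eqref{eq:known} and Lemma \ref{lem:exist}.

(c) Since $\kappa<\beta(r)$, we can choose $\eta>0$ with $\beta(\kappa)-\eta>r$. Take $d$ and $M$ as in Theorem \ref{thm:matrix}. The vectors $(e^{-2\pi i\ip{y}{x}})_{y\in K_M}$, with $x\in(M+1)^{-1}\{0,\dots,M\}^d$, form a tight frame of $\CC^{K_M}$. A reweighted subframe with $B/A\le\kappa$ gives, after rescaling, a tall system with ratio $\kappa$ and $m=1$. It therefore has at least $(\beta(\kappa)-\eta)|K_M|$ vectors, and this exceeds $\lceil r|K_M|\rceil$ when $M$ is large.
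\end{proof}

\end{document}
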